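\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ARI}{{\rm ARI}}
\newcommand{\RD}{{\rm RD}}
\newcommand{\MED}{{\rm MED}}
\newcommand{\bN}{{\mathbf N}}

\title{Maximum Rand distance for given clustering sizes and\\ minimum adjusted Rand index for a given accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The Rand distance, the adjusted Rand index (ARI) and the misclassification error are standard criteria for comparing two partitions. Two conjectures of Chac\'on on their worst-case behaviour are settled here. The first, which describes the most distant pair of clusterings of $n$ objects into $r$ and $s$ clusters, is proved. The second, which describes the $2\times2$ table with the lowest ARI for a given misclassification error, is shown to hold with exactly two exceptions. The latter problem is then solved exactly for any numbers of clusters when the error is at most $1/4$, and asymptotically under any bound on the error when the numbers of clusters are free.
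\end{abstract}

\section{Introduction}

Clustering algorithms are usually evaluated by comparing their output with a reference partition. One way to do so is to count the pairs of objects on which the two partitions disagree. This leads to the Rand distance \citep{R71} and, after a correction for chance, to the adjusted Rand index (ARI) of \cite{HA85}. Another way is to count the objects that are wrongly labelled under the best matching of clusters. This leads to the misclassification error, whose complement is known as the clustering accuracy.

To interpret or normalize these criteria one needs to know how bad they can be. For the misclassification error, this was studied by \cite{CDGH06}. For the Rand distance, the known results mostly assume that the cardinality of every cluster is prescribed: \cite{Ch20} solved the $2\times2$ case, and \cite{L26} showed that the maximum can be computed by a minimum-cost flow. When only the numbers of objects and of clusters are given, \cite{Ch21} conjectured the form of a maximizing confusion matrix and derived a formula for the maximum, conditionally on that conjecture.

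It is also natural to ask what one criterion implies about another. \cite{M12} proved a local equivalence between the misclassification error and the unadjusted Rand distance. For the ARI, \cite{Ch21} asked for the extreme values that are compatible with a given error in a $2\times2$ table, and proposed a matrix that should give the lowest one. To our knowledge neither conjecture had been proved, and the lowest ARI for a given error had not been determined for larger tables.

This paper settles both conjectures and extends the second one to more than two clusters. The extremal matrices concentrate the objects in one row and one column. Matrices of this shape were used by \cite{CR23} in their study of the ARI for given clustering sizes, and one of their lemmas is needed below. Section \ref{sec:not} states the results, Section \ref{sec:ex} illustrates them, and Section \ref{sec:proofs} contains the proofs.

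\section{Notation and main results}\label{sec:not}

The size of a clustering is its number of non-empty clusters. Two clusterings of $n$ objects are summarized by their confusion matrix $\bN=(n_{ij})$, where $n_{ij}$ counts the objects lying in cluster $i$ of the first and cluster $j$ of the second. Its row and column totals are written $n_{i+}$ and $n_{+j}$, and we think of each object as placed in its cell. Among the $N=\binom n2$ pairs of objects, let $a$ count those in the same cell, $b$ those sharing only a row, $c$ those sharing only a column, and $d$ those sharing neither. The Rand distance and the ARI are given by
\begin{equation}\label{eq:def}
\RD=\frac{b+c}{N},\qquad 1-\ARI=\frac{N(b+c)}{(a+b)(b+d)+(a+c)(c+d)};
\end{equation}
see \cite{Ch21}. The ARI will only be considered for distinct clusterings, so that $b+c>0$. The last denominator equals $N(b+c)-2(bc-ad)$, and hence
\begin{equation}\label{eq:psi}
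1-\ARI=\frac{N}{N-2\Psi},\qquad\text{where}\quad \Psi=\frac{bc-ad}{b+c}\leq\frac{b+c}4 .
\end{equation}
Thus minimizing the ARI for a given $n$ amounts to maximizing $\Psi$.

Let $t$ be the largest sum of entries of $\bN$ with no two in the same row or column, and put $m=n-t$. The misclassification error distance is $\MED=m/n$, and the accuracy is $t/n$.

A matrix is called a \emph{hook} if it vanishes outside its first row and first column. Its \emph{corner} is $n_{11}$, its \emph{row arm} is $(n_{12},n_{13},\dots)$ and its \emph{column arm} is $(n_{21},n_{31},\dots)$. An arm is \emph{level} if its entries differ by at most one.

\begin{theorem}\label{thm:rd}
Let $2\leq r\leq s\leq n$, and consider all pairs of clusterings of $n$ objects with sizes $r$ and $s$. If $n\geq r+s-1$, the maximum Rand distance is attained by a hook whose column arm consists of ones. Moreover, $n(n-1)\max\RD$ equals
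\[
\begin{cases}
(n-r+1)(n-r)+(n-s+1)(n-s), & n<r+s-1,\\[2pt]
(r-1)(r-2)+(s-1)(s-2)+2(r+s-2)(n-r-s+2), & r+s-1\leq n<2r+s-2,\\[2pt]
(n-r+1)^2+(r-1)(2r-3)-sk^2-\ell(2k+1), & n\geq 2r+s-2,
\end{cases}
\]
where $k$ and $\ell$ are the quotient and remainder of $n-2(r-1)$ on division by $s$.
\end{theorem}

This proves the conjecture assumed in Appendix B of \cite{Ch21}. The proof shows more: for $n\geq r+s-1$, any convex function of $(b,c)$ that is non-decreasing in both arguments is maximized by a hook with one arm consisting of ones. That includes the loss of \cite{B78} with unequal costs.

In the remaining results the error is constrained, and $\bN$ may have null rows or columns, so that its dimensions are upper bounds on the clustering sizes. The next theorem answers the question of \cite{Ch21} on $2\times2$ tables. The matrix in (\ref{eq:conj}) is the one conjectured there.

\begin{theorem}\label{thm:two}
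Let $t\geq m\geq2$ and $n=t+m$, and consider all $2\times2$ tables with $n$ objects and $\MED=m/n$. The minimum ARI is attained by
\begin{equation}\label{eq:conj}
\begin{pmatrix}t&\lceil m/2\rceil\\ \lfloor m/2\rfloor&0\end{pmatrix}
\end{equation}
if and only if $(t,m)\notin\{(2,2),(3,3)\}$. In these two cases it is attained by $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2&2\\1&1\end{smallmatrix}\right)$, respectively. The maximum ARI is attained by
$\left(\begin{smallmatrix}(t+x)/2&m\\0&(t-x)/2\end{smallmatrix}\right)$,
where $x$ minimizes $|x^2-m^2-n|$ among the integers in $[0,t]$ with the parity of $t$.
\end{theorem}

For larger tables, let $u_p(\alpha)=\sum_{i=0}^{\alpha-1}\lfloor i/p\rfloor$. This is the number of pairs sharing a cell in a level arm with $p$ cells and $\alpha$ objects. An $r\times s$ hook with corner $t$ and level arms of totals $\alpha$ (row) and $\beta$ (column) has
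\begin{equation}\label{eq:counts}
\begin{aligned}
a&=\tbinom t2+u_{s-1}(\alpha)+u_{r-1}(\beta), &\qquad b&=t\alpha+\tbinom\alpha2-u_{s-1}(\alpha),\\
d&=\alpha\beta, & c&=t\beta+\tbinom\beta2-u_{r-1}(\beta).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:many}
Let $r,s\geq2$ and $2\leq m\leq n/4$. Among the $r\times s$ tables with $n$ objects and $\MED=m/n$, every minimizer of the ARI is, up to row and column permutations, a hook with corner $t=n-m$ and level arms. If $r=s$, its arm totals are $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.
\end{theorem}

For $r=s$ the minimum is therefore given explicitly by (\ref{eq:psi}) and (\ref{eq:counts}), and the extremal clusterings have size exactly $r$ as soon as $m\geq2(r-1)$. For $r\neq s$ it is enough to compare the values $\alpha=1,\dots,m-1$.

We have not determined the exact minimum when $m>n/4$ and $\max\{r,s\}>2$. However, if the clustering sizes are free, the whole range of errors can be covered asymptotically. Put $\varepsilon_*=2-2/\sqrt3\simeq0.845$ and
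\[
\varphi(\varepsilon)=-\frac{\varepsilon\,(8-8\varepsilon+\varepsilon^2)}{(2-\varepsilon)^2(4-\varepsilon)}.
\]

\begin{theorem}\label{thm:limit}
Fix $\varepsilon\in(0,1]$. The minimum ARI over all pairs of clusterings of $n$ objects, of any sizes, with $\MED\leq\varepsilon$ is $\varphi(\min\{\varepsilon,\varepsilon_*\})+O(1/n)$ as $n\to\infty$. Up to $O(1/n)$, it is attained by a hook whose two arms consist of equally many ones.
\end{theorem}

Since $\varphi(\varepsilon)\sim-\varepsilon/2$ as $\varepsilon\to0$, an accuracy arbitrarily close to one is compatible with a negative ARI.

\section{Examples}\label{sec:ex}

\subsection{Synthetic data examples}

Consider the matrices
\[
\begin{pmatrix}6&4&4&4\\1&0&0&0\\1&0&0&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}80&5&5\\5&0&0\\5&0&0\end{pmatrix}.
\]
By Theorem \ref{thm:rd}, the first has the largest Rand distance for $n=20$, $r=3$ and $s=4$, namely $133/190=0.7$. As $n$ grows, this maximum tends to $3/4$, whereas a table with equal entries only approaches $5/12$. The second has accuracy $0.8$ and $\ARI\simeq-0.097$. By Theorem \ref{thm:many}, no $3\times3$ table with $100$ objects and that accuracy has a lower ARI.

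For large data sets and free clustering sizes, Theorem \ref{thm:limit} shows that accuracies of at least $0.9$, $0.75$ and $0.5$ allow ARI values down to about $-0.051$, $-0.132$ and $-0.270$, respectively.

Some of our minima lie below the formula for given sizes stated in Theorem 1 of the 2020 preprint of \cite{CR23}. That formula is not a lower bound in general: it gives $-1/3$ for $r=2$ and $s=3$, while the $2\times3$ matrix of ones has $\ARI=-4/11$. It is not used here.

\subsection{A real data example}

\cite{Ch21} compared an expert classification of $n=8183$ cells from a lymphoma patient into five groups with a five-group mixture model clustering, and reported $m=1040$, $\RD=0.047$ and $\ARI=0.903$. Here $k=1635$ and $\ell=0$, so Theorem \ref{thm:rd} gives $\max\RD\simeq0.800$, and the normalized Rand distance is about $0.059$. By Theorem \ref{thm:many}, the worst $5\times5$ table with the same accuracy is the hook with corner $7143$ and eight arm entries equal to $130$, which has $\ARI\simeq-0.064$. So an accuracy of $0.873$ is compatible both with the high ARI that was observed and with less agreement than expected by chance.

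\section{Proofs}\label{sec:proofs}

The first proof relies on the following result, which is Lemma 1 in the preprint of \cite{CR23}.

\begin{lemma}\label{lem:sq}
Let $q_1\geq\dots\geq q_p$ and $T\geq\sum_jq_j$. Subject to $x_j\geq q_j$ for all $j$ and $\sum_jx_j=T$, the sum $\sum_jx_j^2$ is maximized by taking $x_j=q_j$ for all $j\geq2$.
\end{lemma}

The opening step adapts the symmetrization argument of \cite{Z49} for Tur\'an's theorem to the constraint that no cluster may be emptied.

\begin{proof}[Proof of Theorem \ref{thm:rd}]
Assume first that $n\geq r+s-1$. Let $F(b,c)$ be convex and non-decreasing in both arguments. For now we drop the assumption $r\leq s$, so that the problem may be transposed. Among the maximizers of $F$, choose one with the largest $a$. Call an object \emph{movable} if it is alone neither in its row nor in its column. It can then be moved to any cell without changing the clustering sizes.

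Suppose that there are movable objects in cells $(i,j)$ and $(i',j')$, with $i\neq i'$, $j\neq j'$ and $n_{ij}\leq n_{i'j'}$. Moving one object from the first cell to the second changes $(b,c)$ by
\[
\big((n_{i'+}-n_{i'j'})-(n_{i+}-n_{ij}),\ (n_{+j'}-n_{i'j'})-(n_{+j}-n_{ij})\big),
\]
and moving one from the second to the first causes the opposite change. By convexity, both new tables are maximizers. But the first move increases $a$ by $n_{i'j'}-n_{ij}+1>0$, a contradiction. So any two cells with movable objects share a row or a column, which forces all of them into a single row or a single column. We may assume that they are in the first row.

If another row has $y\geq2$ objects, none of them is movable, so each is alone in its column. Move $y-1$ of them to the first row, keeping their columns. This leaves $c$ unchanged and increases $b$ by $(y-1)(n_{1+}-1)\geq0$. Doing so for each such row gives a maximizer in which rows $2,\dots,r$ have one object each. With $q_j=n_{1j}$, it satisfies $\sum_jq_j=n-r+1\geq s$ and
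\[
a=\sum_j\binom{q_j}2,\qquad b=\binom{n-r+1}2-a,\qquad c=\sum_j\binom{n_{+j}}2-a .
\]
If $q_j=0$, then $q_l\geq2$ for some $l$, and $n_{ij}=1$ for some $i\geq2$. Moving one object from $(1,l)$ to $(1,j)$ and one from $(i,j)$ to $(i,l)$ keeps all row and column totals and decreases $a$. Hence we may assume that $q_1\geq\dots\geq q_s\geq1$. Since $n_{+j}\geq q_j$, Lemma \ref{lem:sq} shows that $c$ is largest when the other $r-1$ objects are all in the first column. Therefore $F$ is maximized by a hook with one arm consisting of ones.

Now take $F=b+c$ and $r\leq s$. Let the other arm have entries $1+g_1,\dots,1+g_v$, where $g_j\geq0$ and $v\in\{r-1,s-1\}$. Then
\[
b+c=n_{11}(n-n_{11})+\binom{r-1}2+\binom{s-1}2+(v-1)\sum_jg_j+\sum_{j<l}g_jg_l .
\]
This does not decrease if the surpluses $g_j$ are transferred to the longer arm. So the column arm can be taken to consist of ones, as claimed. If the first row is $(q_1,\dots,q_s)$, then
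\[
2(b+c)=(n-r+1)^2+(r-1)(2r-3)-(q_1-r+1)^2-\sum_{j\geq2}q_j^2 .
\]
It remains to minimize the sum of squares of the integers $q_1-r+1,q_2,\dots,q_s$, which add up to $n-2(r-1)$, subject to all $q_j\geq1$. If $n-2(r-1)\geq s$, the minimum has $\ell$ of them equal to $k+1$ and the rest equal to $k$, as in \cite{Ch21}. If $n-2(r-1)<s$ and $q_j\geq2$ for some $j\geq2$, then $q_1-r+1<0$, and moving a unit from $q_j$ to $q_1$ lowers the sum of squares. So in that case $q_2=\dots=q_s=1$. These choices give the third and second formulas.

Finally, let $n<r+s-1$. Applying Lemma \ref{lem:sq} to the row and column totals gives $b\leq\binom{n-r+1}2$ and $c\leq\binom{n-s+1}2$. Both bounds are attained by a hook of ones with $n-s+1$ rows and $n-r+1$ columns, together with $r+s-1-n$ objects that are alone in both their row and their column.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Order the columns so that the diagonal sum is $t$. Put $x=n_{11}-n_{22}$ and $y=n_{12}-n_{21}$. The row totals differ by $x+y$ and the column totals by $x-y$, so
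\[
2(a+b)-N=\tfrac12\{(x+y)^2-n\},\qquad 2(a+c)-N=\tfrac12\{(x-y)^2-n\}.
\]
As $b+c=tm$, equation (\ref{eq:def}) becomes $1-\ARI=8Ntm/\{4N^2-f(x,y)\}$, where
\[
f(x,y)=\{(x+y)^2-n\}\{(x-y)^2-n\}=(x^2-y^2-n)^2-4ny^2 .
\]
The ARI thus decreases with $f$. The function $f$ is symmetric, and convex in each of $x^2$ and $y^2$. We may take $x\in\{x_0,x_0+2,\dots,t\}$ and $y\in\{y_0,y_0+2,\dots,m\}$, where $x_0,y_0\in\{0,1\}$ are the parities of $t$ and $m$. Matrix (\ref{eq:conj}) corresponds to $(t,y_0)$.

By convexity, $f$ is maximized at one of $(t,y_0)$, $(x_0,y_0)$, $(t,m)$ and $(x_0,m)$. We show that the last two can be discarded. First,
\[
f(t,m)-f(t,y_0)=(m^2-y_0^2)(m^2+y_0^2-2t^2-2n)<0 .
\]
Next, $f(x_0,m)=f(m,x_0)$. If $x_0=y_0$, this is at most $\max\{f(x_0,y_0),f(t,y_0)\}$ by convexity. If $x_0\neq y_0$, then $m\leq t-1$, so it is at most $\max\{f(x_0,y_0),f(t-1,x_0)\}$, and it suffices to check that $f(t-1,x_0)\leq f(t,y_0)$. For odd $t$ this reads
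\[
(t^2-n)\{(t-2)^2-n\}\leq(t^2-n)^2,
\]
which holds since $t^2\geq n$. For even $t$ it reads
\[
\{(t-1)^2-n\}^2\leq\{(t+1)^2-n\}\{(t-1)^2-n\},
\]
which holds since then $t\geq4$ and $(t-1)^2>2t-1\geq n$.

The two remaining candidates satisfy
\[
f(t,y_0)-f(x_0,y_0)=(t^2-x_0^2)(t^2+x_0-2y_0-2n).
\]
For $t\geq5$ the last factor is at least $t^2-4t-2>0$. For $(t,m)=(4,4),(4,3),(4,2),(3,2)$ it equals $0,0,4,0$. For $(2,2)$ and $(3,3)$ it equals $-4$, and there $(x_0,y_0)$ gives the two exceptional matrices.

To maximize the ARI we minimize $f$. If $y\leq m-2$, then $f\geq-4nm^2+16K^2$, where $K=\sqrt{n(m-1)}\geq2$. So it is enough to find an admissible $x$ with $|x^2-m^2-n|\leq4K$. If $t=m$, take $x=m$, since $n^2=2nm\leq16K^2$. If $t>m$, then $x_0^2\leq m^2+n\leq t^2$, so $m^2+n$ lies between the squares of two consecutive admissible values. Because $m^2+n\leq2K^2$, the nearer square is within $2\sqrt{m^2+n}+2\leq2\sqrt2K+2\leq4K$.
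\end{proof}

For the next two proofs, given $\psi>0$, define
\[
G=bc-ad-\psi(b+c)=(b-\psi)(c-\psi)-ad-\psi^2 .
\]
A table with $\Psi=\psi$ has $G=0$ and $b,c>\psi$. A table with $G>0$ has $b+c>0$ and $\Psi>\psi$. Fix $r,s,m$ and $t=n-m$ as in Theorem \ref{thm:many}, so that $t\geq3m\geq6$. Let $\psi_*$ be the largest value of $\Psi$ over the $r\times s$ hooks with corner $t$ and a total of $m$ objects in the arms. All these hooks have $\MED=m/n$.

\begin{lemma}\label{lem:grow}
We have $4\psi_*>5mt/12$. Moreover, no $r\times s$ hook with corner at most $t$ and at most $m$ objects in the arms has $\Psi>\psi_*$.
\end{lemma}

\begin{proof}
Matrix (\ref{eq:conj}), padded with zeroes, has $\Psi=d(t^2-a)/(tm)$, with $d=\lfloor m^2/4\rfloor\geq2m^2/9$ and $a\leq t^2/2+m^2/4\leq19t^2/36$. Hence $4\psi_*\geq34mt/81>5mt/12$.

Now take a hook with corner $\tau\leq t$, arm totals $\alpha+\beta\leq m$ and $\Psi=\psi>0$. Then $\alpha,\beta\geq1$, $d=\alpha\beta$ and
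\begin{equation}\label{eq:prod}
(b-\psi)(c-\psi)>a\alpha\beta .
\end{equation}
It suffices to show that, unless $\tau=t$ and $\alpha+\beta=m$, an object can be added within these limits so that $G$ becomes positive.

If $\tau<t$, add it to the corner. By (\ref{eq:prod}) and the inequality between the arithmetic and geometric means, the new value of $G$ is
\[
(c-\psi)\alpha+(b-\psi)\beta-(\tau-1)\alpha\beta>\alpha\beta\,\{2\sqrt a-(\tau-1)\}\geq0,
\]
because $a\geq\binom\tau2$.

If $\tau=t$ and $\alpha+\beta<m$, an object added to cell $(1,2)$ increases $a$ by at most $\alpha$, $b$ by at least $t$ and $d$ by $\beta$, and leaves $c$ unchanged. The new $G$ is therefore at least $(c-\psi)t-\beta(a+\alpha^2+\alpha)$. Likewise, for cell $(2,1)$ it is at least $(b-\psi)t-\alpha(a+\beta^2+\beta)$. If neither quantity were positive, (\ref{eq:prod}) and $a\leq(t^2+m^2)/2$ would give
\[
at^2<(a+\alpha^2+\alpha)(a+\beta^2+\beta)\leq(a+m^2/2)^2\leq(11/18)^2t^4 .
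\]
This contradicts $a\geq\binom t2\geq5t^2/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Let $\bN$ be a minimizer and $\psi$ its value of $\Psi$, so that $\psi\geq\psi_*$. Permute rows and columns so that the diagonal entries $t_1\geq t_2\geq\cdots$ add up to $t$. Put $\sigma=t_1+t_2$ and $D=b+c$. Call a pair \emph{discordant} if it is counted in $D$. Two objects on the diagonal never form a discordant pair.

We first show that $t_1$ is large. Each of the $m$ off-diagonal objects is discordant with at most $\sigma$ diagonal ones, so
\[
D\leq m\sigma+\binom m2\leq m\Big(\sigma+\frac t6-\frac12\Big).
\]
Also, $0\leq4ad=4bc-4\psi D\leq D(D-4\psi)$. With Lemma \ref{lem:grow} this gives $0\leq D-4\psi<m(\sigma-t/4-1/2)$. In particular $\sigma\geq3$. Since $a\geq\binom{t_1}2+\binom{t_2}2\geq\sigma(\sigma-2)/4$, we obtain
\[
\sigma(\sigma-2)d\leq m^2\Big(\sigma+\frac t6-\frac12\Big)\Big(\sigma-\frac t4-\frac12\Big)\leq m^2\Big(\sigma+\frac12\Big)(\sigma-2),
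\]
where the last step holds because the middle expression decreases with $t$ and $t\geq6$. Thus $d\leq7m^2/6$. On the other hand, $d\geq(t^2-\sum_it_i^2)/2\geq t(t-t_1)/2$. It follows that $t-t_1\leq7m/9$, and so $t_1\geq2m+1$.

Suppose next that $W>0$ objects lie outside both the first row and the first column. Deleting them leaves a hook with corner at most $t$ and at most $m$ objects in the arms. Mark its quantities with a zero subscript. Each deleted object shares neither row nor column with the objects in the corner, so $d-d_0\geq t_1W$. Each discordant pair that is lost can be ordered so that its first object is deleted and its second is off-diagonal. Indeed, if the pair contains a diagonal object, then that object is not in the corner, so it is deleted, and its partner is off-diagonal. Hence $D-D_0\leq mW$. Moreover, $b,c\leq mt_1+\binom m2<2mt_1$. Using $G=0$ and $a_0\leq a$, we get
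\begin{align*}
G_0&\geq a(d-d_0)-(c-\psi)(b-b_0)-(b-\psi)(c-c_0)\\
&\geq Wt_1\Big\{\binom{t_1}2-2m^2\Big\}>0 .
\end{align*}
So this hook has $\Psi>\psi_*$, contradicting Lemma \ref{lem:grow}. Therefore $\bN$ is itself a hook, and its corner is $t$.

If two entries of the row arm differ by two or more, move an object from the larger to the smaller. This decreases $a$ and increases $b$ by the same positive amount, while $c$ and $d$ are unchanged, so $G$ becomes positive, which is impossible. The column arm is treated in the same way. Hence both arms are level.

Finally, let $r=s$. By transposing, write the arm totals as $\alpha=m/2+x$ and $\beta=m/2-x$, with $x\geq0$. Suppose that $x>x_0=\lceil m/2\rceil-m/2$, and let the zero subscript now refer to the hook with level arms given by $x_0$. Put $\Delta=x^2-x_0^2>0$, so that $d=d_0-\Delta$. The function $u_{r-1}$ is convex, so (\ref{eq:counts}) gives $a\geq a_0$, and consequently $D-D_0\leq\Delta$. The function $E(\alpha)=\binom\alpha2-u_{r-1}(\alpha)$ is non-decreasing and $b-c=2tx+E(\alpha)-E(\beta)$, so $(b-c)^2-(b_0-c_0)^2\geq4t^2\Delta$. Writing $G=D^2/4-\psi D-(b-c)^2/4-ad$ and using $0<\psi\leq D/4$, we find
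\[
G-G_0\leq\Delta\Big(\frac{D+D_0}4-t^2+a_0\Big).
\]
This is negative, because $D,D_0\leq tm+m^2/2\leq7t^2/18$ and $a_0\leq(t^2+m^2)/2\leq5t^2/9$. So $G_0>0$, a contradiction.
\end{proof}

The last proof uses three norm inequalities. Let $\rho_1$, $\rho_2$ and $\nu$ be the Euclidean norms of $(n_{i+}/n)$, $(n_{+j}/n)$ and $(n_{ij}/n)$, and put $h=(\rho_1+\rho_2)/2$. Part (i) below is a special case of an inequality of \cite{A07}. The other two parts modify his duality argument to take the diagonal into account.

\begin{lemma}\label{lem:norm}
If $\MED\leq\varepsilon$, then
\[
\text{\rm(i)}\ \ 2h\leq1+\nu,\qquad \text{\rm(ii)}\ \ 6h\leq2+\varepsilon+4\nu,\qquad \text{\rm(iii)}\ \ 2h\leq\varepsilon+\tfrac94\nu .
\]
\end{lemma}

\begin{proof}
Pad $\bN$ with zeroes to make it square, and arrange that its trace is $t\geq(1-\varepsilon)n$. Consider the unit vectors with entries $x_i=n_{i+}/(n\rho_1)$ and $y_j=n_{+j}/(n\rho_2)$. For $\gamma\geq0$, let $w_{ij}=(x_i+y_j-1+\gamma\delta_{ij})_+$, where $\delta_{ij}$ is the Kronecker delta and $(\cdot)_+$ denotes the positive part. By the Cauchy--Schwarz inequality,
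\[
2h=\sum_{i,j}\frac{n_{ij}}n(x_i+y_j)\leq1-\gamma(1-\varepsilon)+\nu\Big(\sum_{i,j}w_{ij}^2\Big)^{1/2}.
\]
Put $v_i=x_i+y_i$, so that $\sum_iv_i^2\leq4$. Since $(x_i+y_j-1)_+\leq x_iy_j$, we have
\[
\sum_{i,j}w_{ij}^2\leq1+\sum_iH(v_i),\qquad H(v)=(v-1+\gamma)_+^2-(v-1)_+^2 .
\]
Taking $\gamma=0$ gives (i). For $\gamma=1$ we have $H(v)\leq v^2$, and (iii) follows from $\sqrt5<9/4$.

For (ii), take $\gamma=1/3$. We must show that $\sum_iH(v_i)\leq7/9$. The function $H$ is non-decreasing and vanishes on $[0,2/3]$. So if at most one $v_i$ exceeds $2/3$, the sum is at most $H(2)=7/9$. Otherwise, note that $v^2/4-1/9-H(v)$ equals $\frac34(v-\frac23)(\frac{10}9-v)$ on $[2/3,1]$ and $(v/2-2/3)^2$ on $[1,2]$. Both are non-negative, so the sum is at most $1-2/9=7/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For $x\in[1/2,1]$ let $\Lambda(x)=(3x-1)/\{x^2(1+x)\}$. Direct computation shows that $\Lambda'(x)$ has the sign of $1-3x^2$, and that
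\begin{equation}\label{eq:Lambda}
\varphi(\varepsilon)=1-\Lambda(1-\varepsilon/2),\qquad (2x-1)^2=x^2-\Lambda(x)\,x^2(1-x^2).
\end{equation}
In particular, $-\varphi$ increases on $[0,\varepsilon_*]$ and has its maximum over $[0,1]$ at $\varepsilon_*$, where it equals $6\sqrt3-10>1/3$. Put $\eta=\min\{\varepsilon,\varepsilon_*\}$, $\mu=-\varphi(\eta)$ and $h_0=1-\eta/2$.

For large $n$, the hook with $n$ objects and $\lfloor\eta n/2\rfloor$ ones in each arm has $\MED\leq\varepsilon$. Up to $O(1/n)$, it has $a/N=(2h_0-1)^2$ and $(a+b)/N=(a+c)/N=h_0^2$. By (\ref{eq:def}) and (\ref{eq:Lambda}), its ARI is $-\mu+O(1/n)$.

For the lower bound, we claim that every table with $\MED\leq\varepsilon$ satisfies
\begin{equation}\label{eq:pop}
\nu^2\geq(1+\mu)\rho_1^2\rho_2^2-\mu(\rho_1^2+\rho_2^2)/2 .
\end{equation}
The right-hand side is at most $\rho_1\rho_2\{(1+\mu)\rho_1\rho_2-\mu\}$, and $\rho_1\rho_2\leq h^2$. So we may assume that $(1+\mu)h^2>\mu$, and it suffices to prove that $\nu\geq g(h)$, where
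\[
g(x)=xZ(x),\qquad Z(x)=\{(1+\mu)x^2-\mu\}^{1/2}.
\]
Note that $g(x)^2=x^2-(1+\mu)x^2(1-x^2)$.

Suppose first that $h\geq h_0$ or $\varepsilon\geq\varepsilon_*$. In both cases $h\geq1/2$; in the second, this follows from $h^2>\mu/(1+\mu)>1/4$. Also $\Lambda(h)\leq1+\mu$. Then (\ref{eq:Lambda}) and Lemma \ref{lem:norm}(i) give $g(h)\leq2h-1\leq\nu$.

Now suppose that $h<h_0$ and $\varepsilon<\varepsilon_*$. We have $g(h_0)=1-\varepsilon$ and $g'=2Z+\mu/Z$. If $g'\geq3/2$ throughout $[h,h_0]$, then Lemma \ref{lem:norm}(ii) gives
\[
g(h)\leq1-\varepsilon-\tfrac32(h_0-h)=(6h-2-\varepsilon)/4\leq\nu .
\]
Otherwise, writing $z=Z(h)$, there is some $\zeta\geq z$ with $\mu<\zeta(3-4\zeta)/2$. This implies $z<3/4$ and $\mu<9/32$. The identity
\[
-2\varphi(x)-x=\frac{x^2(4-6x+x^2)}{(2-x)^2(4-x)}
\]
shows that $-\varphi(x)\geq x/2$ on $[0,3/4]$. As $-\varphi$ is increasing on $[0,\varepsilon_*]$ and $\mu<3/8$, it follows that $\varepsilon<3/4$ and $\varepsilon\leq2\mu$. Put $L=2-9z/4>0$. We check that
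\begin{equation}\label{eq:L}
(z^2+\mu)L^2\geq\tfrac{41}8\mu^2 .
\end{equation}
The right-hand side is less than $3\mu/2$. If $z\leq1/3$, the left-hand side is at least $25\mu/16$. If $1/3<z\leq3/8$, then $z^2>\mu/3$, and it is at least $\frac43(\frac{37}{32})^2\mu>3\mu/2$. If $z>3/8$, put $v=3-4z$. Then $\mu<zv/2$, because $\zeta(3-4\zeta)$ decreases for $\zeta\geq3/8$. Also $L=2v/3+5z/12$, so $L^2\geq v(4v+5z)/9$. Therefore
\[
\frac{(z^2+\mu)L^2}{\mu^2}\geq\frac{2(v+2z)L^2}{zv^2}\geq\frac{2(4v^2+13vz+10z^2)}{9vz}\geq\frac{50}9>\frac{41}8 ,
\]
which completes the proof of (\ref{eq:L}). Since $h^2=(z^2+\mu)/(1+\mu)$ and $1+\mu<41/32$, we deduce that $hL\geq2\mu\geq\varepsilon$. Lemma \ref{lem:norm}(iii) now gives $\frac94\nu\geq2h-hL=\frac94g(h)$. This proves (\ref{eq:pop}).

It remains to return to the pair counts. They satisfy
\[
b+c=\frac{n^2}2(\rho_1^2+\rho_2^2-2\nu^2),\qquad bc-\Big(a+\frac n2\Big)d=\frac{n^4}4(\rho_1^2\rho_2^2-\nu^2).
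\]
With $\theta=\mu/(1+\mu)$, inequality (\ref{eq:pop}) says that $\rho_1^2\rho_2^2-\nu^2\leq\theta(\rho_1^2+\rho_2^2-2\nu^2)/2$. As $d\leq n^2/2$, this yields
\[
\Psi\leq\frac{\theta n^2}4+\frac{n^3}{4(b+c)} .
\]
If $\Psi>\theta n^2/4$, then $b+c>\theta n^2$ by (\ref{eq:psi}). So in every case $\Psi\leq\theta n^2/4+n/(4\theta)$, and (\ref{eq:psi}) gives $1-\ARI\leq(1-\theta)^{-1}+O(1/n)=1+\mu+O(1/n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Audenaert(2007)]{A07}
Audenaert, K. M. R. (2007). Subadditivity of $q$-entropies for $q>1$. {\it Journal of Mathematical Physics}, 48, 083507.

\bibitem[Binder(1978)]{B78}
Binder, D. A. (1978). Bayesian cluster analysis. {\it Biometrika}, 65, 31--38.

\bibitem[Chac\'on(2020)]{Ch20}
Chac\'on, J. E. (2020). Explicit agreement extremes for a $2\times2$ table with given marginals. arXiv:2001.07415.

\bibitem[Chac\'on(2021)]{Ch21}
Chac\'on, J. E. (2021). A close-up comparison of the misclassification error distance and the adjusted Rand index for external clustering evaluation. {\it British Journal of Mathematical and Statistical Psychology}, 74, 203--231. Cited from the preprint arXiv:1907.11505.

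\bibitem[Chac\'on and Rastrojo(2023)]{CR23}
Chac\'on, J. E. and Rastrojo, A. I. (2023). Minimum adjusted Rand index for two clusterings of a given size. {\it Advances in Data Analysis and Classification}, 17, 125--133. Preprint arXiv:2002.03677.

\bibitem[Charon et al.(2006)]{CDGH06}
Charon, I., Den{\oe}ud, L., Gu\'enoche, A. and Hudry, O. (2006). Maximum transfer distance between partitions. {\it Journal of Classification}, 23, 103--121.

\bibitem[Hubert and Arabie(1985)]{HA85}
Hubert, L. and Arabie, P. (1985). Comparing partitions. {\it Journal of Classification}, 2, 193--218.

\bibitem[Liu et al.(2026)]{L26}
Liu, J., Wang, W., Tian, Q. and Wang, W. (2026). Cluster-graph edit distance: optimal explicit embeddings, metric proxies, and complexity. arXiv:2608.17990.

\bibitem[Meil\u{a}(2012)]{M12}
Meil\u{a}, M. (2012). Local equivalences of distances between clusterings---a geometric perspective. {\it Machine Learning}, 86, 369--389.

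\bibitem[Rand(1971)]{R71}
Rand, W. M. (1971). Objective criteria for the evaluation of clustering methods. {\it Journal of the American Statistical Association}, 66, 846--850.

\bibitem[Zykov(1949)]{Z49}
Zykov, A. A. (1949). On some properties of linear complexes (in Russian). {\it Matematicheskii Sbornik}, 24(66), 163--188.

\end{thebibliography}

\end{document}
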